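# Tight Information Bounds for Shuffling SGD: Between Random and Optimal Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

A random permutation knows nothing about the data, while the best permutation may depend on all of it. We ask how much an ordering has to know in order to speed up stochastic gradient descent (SGD). Consider $K$ epochs on a strongly convex sum of $n$ smooth convex functions on $\mathbb R^d$, where each permutation may carry $B$ bits of information about the functions. For large $K$, we show that the optimal worst-case error is

$$\Theta\left(\frac{L\nu^2}{\mu^2nK^2}\cdot\frac1{1+\min\{B,n\}/d}\right),$$

with no logarithmic gap. Thus $O(d)$ bits gain only a constant over Random Reshuffling, the gain then grows linearly in $B$, and $n$ bits are as good as full knowledge. We also obtain tight rates for fewer epochs than the condition number and for convex objectives. As consequences, we count the well-balanced orderings of a family of vectors and determine the gain from trying many random seeds.

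## 1 Introduction

We consider the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x).$$

Shuffling SGD makes $K$ passes over the components and follows a permutation $\sigma_k$ in pass $k$. Random Reshuffling (RR) draws these permutations independently and uniformly. Single Shuffling (SS) draws one and reuses it. GraB (Lu et al., 2022) computes them from gradients and can converge faster.

Cha et al. (2023) prove lower bounds in two settings. In terms of $n$ and $K$, the error is $\Omega(1/(nK^2))$ for RR and $\Omega(1/(n^2K^2))$ for arbitrarily chosen permutations. These settings are the two ends of a scale: the first permutation carries no information about the components, and the second may carry $\log_2n!$ bits. Many procedures lie between them, such as reordering a few fixed shards or keeping the best of several seeds. We therefore ask:

> *How fast can shuffling SGD converge if its permutations carry only $B$ bits of information about the problem?*

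### 1.1 Related Work

**Random permutations.** Upper bounds for RR include those of Nagaraj et al. (2019), Mishchenko et al. (2020) and Liu and Zhou (2024). Lower bounds include those of Rajput et al. (2020), Safran and Shamir (2021) and Cha et al. (2023). Liu (2026) removes the step-size restriction $\eta\lesssim1/(Ln)$ from the convex upper bound.

**Chosen permutations.** Rajput et al. (2022) show that FlipFlop, which does not look at the data, improves on RR for quadratics. Lu et al. (2022) balance the observed gradients, and Kim et al. (2025) balance the gradients at the minimizer. We know of no earlier result relating the convergence rate to the information carried by the order.

**Discrepancy.** The Steinitz problem asks for one ordering of given vectors with small partial sums; OpenAI (2026) has announced the optimal Euclidean bound. We need to know how many good orderings there are. The closest work concerns signings. Harshaw et al. (2024) trade balance against randomness, while Akbas and Sra (2026) and Ercan (2026) give counting and entropy bounds for balanced signings.

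**Table 1.** Strongly convex rates for large $K$. The parameters are defined in Section 2.

| Information | Reference | Rate | Step sizes |
|---|---|---|---|
| None (RR) | Cha et al. | $\tilde\Theta\big(\frac{L\nu^2}{\mu^2nK^2}\big)$ | constant, $O(\frac1{Ln})$ |
| Unlimited | Lu et al. | $\tilde O\big(\frac{dL^2\nu^2}{\mu^3n^2K^2}\big)$ | constant |
| Unlimited | Cha et al. | $\Omega\big(\frac{L\nu^2}{\mu^2n^2K^2}\big)$ | constant |
| $B$ bits | Theorems 3.1, 3.2 | $\Theta\big(\frac{L\nu^2}{\mu^2nK^2(1+\min\{B,n\}/d)}\big)$ | one per epoch, at most $\frac2L$ |

### 1.2 Summary of Our Contributions

- Theorem 3.1 gives a lower bound for every method whose permutations carry $B$ bits per epoch. Step sizes and averaging weights may use unlimited information.
- Theorem 3.2 matches this bound up to universal constants. For large $K$, the method runs in nearly linear time per epoch.
- Corollary 3.3 gives the optimal convex rate for every $B$ and $K$.
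- Theorem 4.1 shows that the worst-case fraction of orderings with mean-square partial sum at most $t$ is $\exp(-\Theta(nd/t))$.
- Theorem 4.2 shows that the best of $N$ runs of SS is an optimal method with $\log_2N$ bits. For RR, the same search is worth only $(\log_2N)/K$ bits.

## 2 Preliminaries

Throughout, $n,d\ge3$, $T=nK$, and norms are Euclidean. The letters $c,C$ denote positive universal constants whose values may change between occurrences.

### 2.1 Function Class

We use the class $\mathcal F(L,\mu,0,\nu)$ of Cha et al. (2023). Each $f_i$ is convex and $L$-smooth, $F$ is $\mu$-strongly convex, and

$$\|\nabla f_i(x)-\nabla F(x)\|\le\nu\qquad\text{for all }i,x.$$

An *instance* consists of such components and an initial point within distance $D$ of a minimizer $x^*$. For $\mu>0$ we write $\kappa=L/\mu$.

### 2.2 Algorithms

A *method* assigns to each instance a joint distribution of permutations $\sigma_1,\dots,\sigma_K$, step sizes $\eta_1,\dots,\eta_K\in[0,2/L]$, and an output $\hat x$. Epoch $k$ performs

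$$x\leftarrow x-\eta_k\nabla f_{\sigma_k(t)}(x),\qquad t=1,\dots,n.$$

The output is any convex combination of the $T+1$ iterates. The *error* is $\mathbb E[F(\hat x)-F^*]$.

**Definition 2.1 (Information budget).** A method *uses $B$ bits* if there are distributions $Q_1,\dots,Q_K$ on permutations, not depending on the instance, such that on every instance

$$\frac1K\sum_{k=1}^K\mathrm{KL}\big(\mathrm{Law}(\sigma_k)\,\big\|\,Q_k\big)\le B\ln2.$$

RR, SS and FlipFlop use zero bits. If $\sigma_k$ is selected by any rule from $2^B$ candidates generated without seeing the instance, then the method uses $B$ bits: take $Q_k$ to be the law of a uniformly chosen candidate. For uniform $Q_k$, the divergence is the entropy that $\sigma_k$ lacks compared with a random permutation.

Our rates are expressed through

$$h=h_B=\frac{n}{1+\min\{B,n\}/d}\in[1,n],\qquad R_B=\frac{\nu^2}{\mu T}\min\Big\{1,\frac{\kappa h}{T}\Big\}.$$

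For zero-sum vectors $v_1,\dots,v_n$ and a permutation $\pi$, put

$$S_t=\sum_{i\le t}v_{\pi(i)},\qquad H(\pi)^2=\frac1n\sum_{t=1}^n\|S_t\|^2.$$

We will make $H$ small using the following result.

**Fact 2.2** (Kulkarni et al., 2024, Theorem 1; Aden-Ali, 2026). *For any vectors $w_1,\dots,w_M$ in the unit ball of $\mathbb R^d$, there are random signs $\zeta_i$ such that $\mathbb E\|\sum_{i\le j}\zeta_iw_i\|^2\le100d$ for every $j$. They can be sampled in time $O(Md)$.*

Indeed, the first paper makes each partial sum $X$ satisfy $\mathbb E e^{\langle X,u\rangle^2/100}\le2$ for all unit vectors $u$. The second makes each partial sum a sum of three standard Gaussian vectors, in linear time. We need it only for the running time.

**Algorithm 1 (Block balancing).** The input is a zero-sum family $v_1,\dots,v_n$ in the unit ball and a number $s=2^p\le n$. Draw $\pi$ uniformly. For $i=1,\dots,p$:

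1. Cut the positions into consecutive blocks of length $\ell=\lceil n/2^i\rceil$, the last possibly shorter.
2. In each block, draw uniform signs $\varepsilon_t$. Redraw them until all partial sums of $\varepsilon_tv_{\pi(t)}$ from the start of the block have norm at most $\sqrt{2\ell}$.
3. Apply Fact 2.2 to the signed block sums divided by $\sqrt{2\ell}$. Multiply the signs in each block by the sign that the block receives.
4. Replace $\pi$ by its entries with sign $+1$ in order, followed by its entries with sign $-1$ in reverse order.

Output $\pi$.

Step 4 is the rearrangement of Chobanyan (1994) and Harvey and Samadi (2014), which GraB also uses. Steps 1–3 spend only two bits per block.

**Proposition 2.3.** *The output of Algorithm 1 satisfies $\mathbb P(\pi=\sigma)\le16^{s-1}/n!$ for every $\sigma$, and $\mathbb EH(\pi)^2\le1700\,nd/s$. Its expected running time is $O(nd\log(2s))$. For every $B\ge0$, a suitable $s$ gives*

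$$\mathbb P(\pi=\sigma)\le2^B/n!\quad\text{for all }\sigma,\qquad\mathbb EH(\pi)^2\le Ch_B.\tag{1}$$

The proof is in Appendix B.

## 3 Permutations with an Information Budget

### 3.1 Lower Bound for Weighted Average Iterates

**Theorem 3.1.** *Suppose that $400\le\kappa\le T$ and $\mu D^2\ge R_B$. Every method that uses $B$ bits has error at least $cR_B$ on some instance in $\mathcal F(L,\mu,0,\nu)$.*

The instance must be allowed to depend on the method, since a zero-bit method can hard-code a good order for any one instance.

As in Rajput et al. (2020) and Cha et al. (2023), we turn fluctuations of the iterates into a one-sided drift. Our objective does this for the norm of a $(d-1)$-dimensional fluctuation. Suppressing that fluctuation on a block of steps costs $\Omega(d)$ bits, however long the block is. A budget of $B$ bits can therefore control only about $B/d$ blocks per epoch, and the noise accumulates over about $h$ steps. The proof is in Appendix A.

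### 3.2 Matching Upper Bound

**Theorem 3.2.** *Let $B\ge0$.*

*(a) If $K\ge C(1+\kappa/n)$, some method using $B$ bits has error at most*

$$\mu D^2e^{-c\min\{K,\,T/\kappa\}}+CR_B$$

*on every instance.*

*(b) If $K\ge C\kappa$, some method using $B$ bits has error at most $\mu D^2e^{-cK/\kappa}+CR_B$ and accesses the instance only through component gradients at its iterates. Each epoch takes $2n$ gradient evaluations and expected additional time $O(nd\log n)$.*

The proof is in Appendix C. Under the hypotheses of Theorem 3.1, the optimal error is therefore $\Theta(R_B)$ once

$$K\ge C(1+\kappa/n)\ln(e\mu D^2/R_B).$$

This range allows $K\ll\kappa$. There, improving on the with-replacement rate $\nu^2/(\mu T)$ by a large factor is possible exactly when $\min\{B,n\}\gg d\kappa/K$.

Part (a) is an existence result: like Kim et al. (2025), it uses the gradients at $x^*$. It calls Algorithm 1 only once, so $B$ bits for the whole run attain the lower bound for $B$ bits in every epoch.

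### 3.3 Extension to Convex Objectives

**Corollary 3.3.** *For every $K\ge1$ and $B\ge0$, the optimal worst-case error on $\mathcal F(L,0,0,\nu)$ among methods using $B$ bits is*

$$\Theta\left(\min\left\{LD^2,\ \frac{LD^2}T+\min\Big\{\frac{\nu D}{\sqrt T},\Big(\frac{L\nu^2D^4h_B}{T^2}\Big)^{1/3}\Big\}\right\}\right).$$

For $B=0$, the upper bound is due to Liu (2026). The proof is in Appendix D.

## 4 Selecting among Random Permutations

### 4.1 The Number of Balanced Orderings

Let $p(t)$ be the infimum, over zero-sum families of $n$ vectors in the unit ball of $\mathbb R^d$, of the fraction of permutations with $H^2\le t$.

**Theorem 4.1.** *If $Cd\le t\le cn$, then $e^{-Cnd/t}\le p(t)\le e^{-cnd/t}$.*

The dependence on $n/t$ is familiar from small deviations of random walks (Mogul'skii, 1974). Here the lower bound holds for every fixed family, with the sharp dependence on $d$. In particular, an $e^{-O(n)}$ fraction of all orderings has $H=O(\sqrt d)$. This explains why $n$ bits suffice, although naming a permutation takes about $n\log_2n$.

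### 4.2 The Best of Many Seeds

**Theorem 4.2.** *Make $N$ independent runs of SS or of RR, and keep the output with the smallest objective value. Put*

$$B=\log_2N\ \text{ for SS},\qquad B=\frac{\log_2N}K\ \text{ for RR}.$$

*Suppose that $\kappa\ge400$, $\mu D^2\ge R_B$ and $K\ge C\kappa\ln(e\mu D^2/R_B)$. With the best step sizes and weights, the worst-case error is $\Theta(R_B)$.*

Gaining a factor $g$, for $C\le g\le cn/d$, thus takes $e^{\Theta(gd)}$ seeds with SS and $e^{\Theta(gdK)}$ seeds with RR. Both theorems are proved in Appendix E.

### 4.3 Discussion of Existing Results

The two ends of our tradeoff bear on questions of Cha et al. (2023). At $B=0$, Theorem 3.1 covers weighted averages with step sizes between $1/(Ln)$ and $2/L$. At $B\ge n$, we have $h_B\asymp\min\{n,d\}$, so the dimension dependence of GraB cannot be removed in our model.

Their last-iterate and arbitrary-permutation bounds allow constant steps above $2/L$, which we do not treat. Our hard objective, like their convex-component constructions, is not twice differentiable. There is therefore no conflict with the gain of FlipFlop on quadratics.

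## 5 Conclusion

For large $K$, permutations carrying $B$ bits improve the worst-case error of shuffling SGD by a factor of order $1+\min\{B,n\}/d$, and no more. We have not determined the tradeoff for step sizes that change within an epoch or for objectives with Lipschitz Hessians. It would also be useful to replace $d$ by a sharp measure of the effective dimension of the gradients.

## A Proof of Theorem 3.1

The rescaling $f\mapsto\lambda^2f(\cdot/\lambda)$ preserves $L$ and $\mu$, so we may assume $\nu=3$. We bound the average error over a random instance.

### A.1 Construction

Let $m=\lfloor(d-1)/2\rfloor\ge d/4$ and $q=\min\{m+1,n\}$. Then $q\ge2$ and $q\ge\min\{d,n\}/2$.

Color the indices with $q$ colors as evenly as possible. Let $\chi(i)$ be the color of $i$, and let $p\in\mathbb R^q$ be the vector of color frequencies. The vectors $e_{\chi(i)}-p$ lie in a space of dimension $q-1$, which we embed isometrically in $\mathbb R^m$. This is the classical simplex example for the Steinitz problem.

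Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $\{\pm m^{-1/2}\}^m$, and let $\bar\xi$ be their mean. Set

$$g_i=(e_{\chi(i)}-p,\ \xi_i-\bar\xi)\in\mathbb R^{2m}\subseteq\mathbb R^{d-1}.$$

Then $\sum_ig_i=0$ and $\|g_i\|^2\le6$.

Write points as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $\theta$ be the acute angle with $\sin^2\theta=2/\kappa$, and let $\mathcal C=\{\|y\|\cos\theta\le x\sin\theta\}$. Define

$$F(x,y)=\frac\mu2(x^2+\|y\|^2)+\frac L4\operatorname{dist}\big((x,y),\mathcal C\big)^2,\qquad f_i(x,y)=F(x,y)+\langle g_i,y\rangle.$$

Half the squared distance to a closed convex set is convex and $1$-smooth. The components therefore belong to $\mathcal F(L,\mu,0,3)$, and $F$ has minimum $0$ at the origin.

For $x\ge0$, the distance to $\mathcal C$ is $(\|y\|\cos\theta-x\sin\theta)_+$. Since $\cos\theta\ge1/\sqrt2$, differentiation gives

$$\partial_xF\le2\mu x-\tfrac12\sqrt{\mu L}\,\|y\|,\qquad\|\nabla_yF\|\le L\|y\|\qquad(x\ge0).\tag{2}$$

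We write $(x_t,y_t)$ for the iterate just before step $t$.

For each integer $1\le\ell\le n/3$, fix a partition of the positions of an epoch into consecutive *$\ell$-blocks* with lengths in $[3\ell,6\ell)$. For a permutation $\sigma$ and a block $J$ starting at $a_0$, put

$$W_a=\sum_{t=a}^{a+\ell-1}g_{\sigma(t)},\qquad Z_J=\ell^{-3/2}\sum_{a=a_0}^{a_0+2\ell-1}\|W_a\|.$$

**Lemma A.1.**

*(i) If $J$ is run with step size $\eta$ and $x_t\ge0$ for all $t\in J$, then $\sum_{t\in J}\|y_t\|\ge\frac{\eta}{2+\eta L\ell}\,\ell^{3/2}Z_J$.*

*(ii) If $\ell\le\max\{1,q/8\}$, then $Z_J\ge2/3$ for every $\sigma$ and $\xi$.*

*(iii) For every fixed $\sigma$ and set $\mathcal I$ of $\ell$-blocks, $\mathbb E_\xi\exp\big(\frac m8\sum_{J\in\mathcal I}(1-4Z_J)\big)\le1$.*

We prove the lemma in Section A.4.

### A.2 Using the Information Budget

Let $\ell_0=4^{j_*}$ be the largest power of $4$ not exceeding $\max\{1,\min\{h/16,T/\kappa\}\}$. Then

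$$\tfrac1{64}\min\{h,T/\kappa\}\le\ell_0\le\min\{h,T/\kappa,n/3\}.\tag{3}$$

For $0\le j\le j_*$, put $\ell_j=4^{-j}\ell_0$. Let $X_j(\sigma)\ge0$ be the maximum of $\sum_{J\in\mathcal I}(1-4Z_J)$ over all runs $\mathcal I$ of consecutive $\ell_j$-blocks, including the empty run. By Lemma A.1(ii), $X_{j_*}=0$. We claim that

$$\mathbb E\Big[\ell_0\sum_{k=1}^K\sum_{j=0}^{j_*}2^{-j}X_j(\sigma_k)\Big]\le96T.\tag{4}$$

If $B>n$, then $h\le\min\{n,d\}\le2q$. Hence $\ell_0\le\max\{1,q/8\}$, and every $X_j$ vanishes.

Suppose that $B\le n$, and let $\beta_k=\mathbb E_\xi\mathrm{KL}(\mathrm{Law}(\sigma_k\mid\xi)\|Q_k)$. There are at most $(n/\ell_j)^2$ runs, so Lemma A.1(iii) gives $\mathbb E_\xi e^{mX_j(\sigma)/8}\le(n/\ell_j)^2$ for each fixed $\sigma$.

We now change measure as in Russo and Zou (2016). For each $\xi$, apply the Donsker–Varadhan inequality $\mathbb E_P\psi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^\psi$. Average over $\xi$ and use Jensen's inequality. Since $Q_k$ does not depend on $\xi$, we obtain

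$$\mathbb EX_j(\sigma_k)\le\frac8m\big(\beta_k+2\ln(n/\ell_0)+3j\big).$$

Consequently,

$$\ell_0\sum_j2^{-j}\,\mathbb EX_j(\sigma_k)\le\frac{8\ell_0}m\big(2\beta_k+4\ln(n/\ell_0)+6\big)\le\frac{64\beta_k\ell_0}d+32n.$$

Finally, $\sum_k\beta_k\le KB$ and $B\ell_0/d\le Bh/d\le n$. This proves (4).

### A.3 The Iterates Stay Away from the Minimizer

Set

$$\bar\eta=\frac1{20000\,\mu T},\qquad r=\frac{\bar\eta\sqrt{\ell_0}}{72},\qquad\rho=\frac{\sqrt\kappa\,r}4,$$

and start at $(\rho,0)$. By (3), $cR_B\le\mu\rho^2\le R_B$, so $\rho\le D$.

Number all steps consecutively, and let $\eta^{(t)}$ be the size of step $t$. We claim that every interval $I$ of steps on which $x_t\ge0$ satisfies

$$\sum_{t\in I}\eta^{(t)}\Big(1-\frac{\|y_t\|}r\Big)\le G:=9T\bar\eta+\frac{24}L+12\bar\eta\ell_0\sum_{k,j}2^{-j}X_j(\sigma_k).\tag{5}$$

Epochs with step size below $\bar\eta$ contribute at most $T\bar\eta$ in total.

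Divide an epoch with step size $\eta\ge\bar\eta$ into $\ell_j$-blocks, where $j=\min\{j_*,\lfloor\log_2(\eta/\bar\eta)\rfloor\}$. The ratio $\eta/(2+\eta L\ell_j)$ increases with $\eta$, and $2^j\bar\eta L\ell_j\le1$ by (3). The ratio is thus at least $2^j\bar\eta/3$. For each block $J\subseteq I$, Lemma A.1(i) gives $\sum_{t\in J}\|y_t\|\ge24r\ell_jZ_J$, and so

$$\sum_{t\in J}\big(1-\|y_t\|/r\big)\le6\ell_j(1-4Z_J).$$

The blocks of epoch $k$ contained in $I$ form a run. If $j=j_*$, their contribution is nonpositive. Otherwise $\eta<2^{j+1}\bar\eta$, and they contribute at most $12\bar\eta\ell_02^{-j}X_j(\sigma_k)$.

At most two blocks meet $I$ without being contained in it. Each contributes at most $6\ell_j\eta\le\max\{4n\bar\eta,12/L\}$. This proves (5).

By (4) and $\kappa\ge400$,

$$\mathbb EG\le1161\,T\bar\eta+24/L\le1/(8\mu).$$

Hence $G\le1/(4\mu)$ with probability at least $1/2$. On this event, we show that $x_t\ge\rho/2$ for all $t$.

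Suppose otherwise. Let $b$ be the first time with $x_b<\rho/2$, and let $a<b$ be the last earlier time with $x_a\ge\rho$. Put $\tilde x_t=\min\{x_t,\rho\}$. For $a\le t<b$, inequality (2) and $2\mu\eta^{(t)}\le1$ give

$$\tilde x_{t+1}=x_{t+1}\ge(1-2\mu\eta^{(t)})\tilde x_t+2\mu\rho\,\eta^{(t)}\frac{\|y_t\|}r\ge\tilde x_t-2\mu\rho\,\eta^{(t)}\Big(1-\frac{\|y_t\|}r\Big).$$

Summing and using (5) yields $x_b\ge\rho(1-2\mu G)\ge\rho/2$, a contradiction.

With probability at least $1/2$, every convex combination of the iterates therefore has objective value at least $\mu\rho^2/8\ge cR_B$. Some fixed $\xi$ gives the required instance. ∎

### A.4 Proof of Lemma A.1

(i) Summing the updates of $y$ and using (2) gives

$$\eta\|W_a\|\le\|y_a\|+\|y_{a+\ell}\|+\eta L\sum_{t=a}^{a+\ell-1}\|y_t\|.$$

Sum over the first $2\ell$ positions $a$ of $J$. All indices that appear lie in $J$, and each has total coefficient at most $2+\eta L\ell$.

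(ii) The simplex part of $W_a$ is $u-\ell p$, where $u$ is a nonnegative integer vector with sum $\ell$. We have $\|u\|\ge\sqrt\ell$ and $\|p\|^2\le\max_ip_i\le2/q$. If $\ell\le q/8$, then $\|W_a\|\ge\sqrt\ell/2$. If $\ell=1$, then $\|W_a\|\ge1-\max_ip_i\ge1/3$. In both cases $Z_J\ge2/3$.

(iii) The mean $\bar\xi$ cancels in $W_a-W_{a+\ell}$. The $m$ random coordinates of this vector are $\sqrt{2\ell/m}\,V_{a,i}$, where $V_{a,i}$ is a sum of $2\ell$ independent signs divided by $\sqrt{2\ell}$. Using $\|W_a\|+\|W_{a+\ell}\|\ge\|W_a-W_{a+\ell}\|$ and Cauchy–Schwarz, we get

$$Z_J\ge\frac1m\sum_{i=1}^mY_{J,i},\qquad Y_{J,i}=\frac1\ell\sum_{a=a_0}^{a_0+\ell-1}|V_{a,i}|.$$

For fixed $\sigma$, the variables $Y_{J,i}$ are independent over both $J$ and $i$. Since $\mathbb EV^2=1$ and $\mathbb EV^4\le3$, Hölder's inequality gives $\mathbb EY\ge1/\sqrt3$, and Jensen's gives $\mathbb EY^2\le1$. Thus

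$$\mathbb Ee^{(1-4Y)/8}\le e^{1/8}\Big(1-\frac1{2\sqrt3}+\frac18\Big)\le1.$$

Multiplying over $J$ and $i$ proves the claim. ∎

## B Proof of Proposition 2.3

**Information.** By Doob's maximal inequality, each draw in Step 2 is accepted with probability at least $1/2$. Together with Fact 2.2, this gives the running time.

Round $i$ has $M\le2^i$ blocks. Given the past, each sign vector has probability at most $2^M2^{-n}$ after Step 2. Each final sign vector can arise from at most $2^M$ of these by flipping blocks, so it has probability at most $4^M2^{-n}$.

The joint law of the initial permutation and all final sign vectors is therefore at most $\prod_{i=1}^p4^{2^i}=16^{s-1}$ times the uniform law. Under the uniform law, Step 4 applies permutations of the positions that are independent of the initial order, so the output is uniform. This proves the first claim.

**Balance.** Distinct entries of a uniformly permuted zero-sum family have nonpositive expected inner product. Hence

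$$\mathbb E\Big\|\sum_{t\in I}v_{\pi(t)}\Big\|^2\le|I|\qquad\text{for uniform }\pi\text{ and fixed }I.\tag{6}$$

In a given round, just before Step 4, define the midpoints

$$m_t=\sum_{j<t}v_{\pi(j)}+\tfrac12v_{\pi(t)},\qquad m_t^\varepsilon=\sum_{j<t}\varepsilon_jv_{\pi(j)}+\tfrac12\varepsilon_tv_{\pi(t)}.$$

Since the vectors sum to zero, the midpoint of the same entry after Step 4 is exactly $(\varepsilon_tm_t+m_t^\varepsilon)/2$. Splitting $m_t^\varepsilon$ into complete blocks and a remainder, we find from Steps 2 and 3 that

$$(\mathbb E\|m^\varepsilon_t\|^2)^{1/2}\le\sqrt{2\ell}\,(10\sqrt d+1)\le22\sqrt{nd/2^i}.$$

Let $A_i$ be the value of $(\frac1n\sum_t\mathbb E\|m_t\|^2)^{1/2}$ for the order after round $i$. By (6) and Minkowski's inequality,

$$A_0\le\sqrt n,\qquad A_i\le\tfrac12A_{i-1}+11\sqrt{nd/2^i}.$$

Induction gives $A_i\le40\sqrt{nd/2^i}$. Since $\|S_t-m_t\|\le1/2$, we obtain $(\mathbb EH^2)^{1/2}\le41\sqrt{nd/s}$.

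**Choice of $s$.** Put $B'=\min\{B,n\}$. If $B'\le d$, take $s=1$; then $\mathbb EH^2\le n\le2h$ by (6). Otherwise, take the largest power of two with $s\le1+B'/4$. Then $16^{s-1}\le2^B$ and $nd/s\le8nd/B'\le16h$. ∎

## C Proof of Theorem 3.2

Translate so that $x^*=0$. Put

$$g_i=\nabla f_i(0),\qquad\phi_i(x)=f_i(x)-f_i(0)-\langle g_i,x\rangle.$$

Then $\|g_i\|\le\nu$, $\sum_ig_i=0$ and $\sum_i\phi_i=n(F-F^*)$. Convexity and smoothness give

$$0\le\phi_i(x)\le\langle\nabla\phi_i(x),x\rangle,\qquad\|\nabla\phi_i\|^2\le2L\phi_i,\qquad\phi_i(x)\le2\phi_i(y)+L\|x-y\|^2.\tag{7}$$

### C.1 One Epoch

Given a base order $\pi$ and a step size $\eta\le1/(36L)$, set

$$w=\min\{n,\lfloor1/(36\eta L)\rfloor\},\qquad M=\lceil n/w\rceil.$$

If $M=1$, run the order $\pi$ as one block. Otherwise, rotate $\pi$ cyclically by a uniform amount, cut it into $M$ blocks of length $w$ (the last possibly shorter), and run the blocks in uniformly random order.

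Let $z_1,\dots,z_{M+1}$ be the iterates at the block boundaries. For a block $b$, let $P_{b,t}$ be the sum of its first $t$ vectors $g_i$, and let $G_b$ be its total. Define

$$\gamma_b=\eta^2\|G_b\|^2+\eta^3L\sum_{t<|b|}\|P_{b,t}\|^2,\qquad\Gamma=\sum_b\gamma_b.$$

**Lemma C.1.** *Conditionally on $z_1$ and the blocks, every $M'\le M$ satisfies*

$$\mathbb E\|z_{M'+1}\|^2+\frac{\eta n}{14M}\sum_{j\le M'}\mathbb E[F(z_j)-F^*]\le\|z_1\|^2+14\Gamma.$$

We prove the lemma in Section C.3. It does not use strong convexity.

With $H$ computed for the vectors $g_i/\nu$, we have

$$\mathbb E\Gamma\le C\eta^3Ln\nu^2\,\mathbb EH(\pi)^2,\qquad\text{and}\qquad\mathbb E\Gamma\le C\eta^2n\nu^2\ \text{ if }\pi\text{ is uniform}.\tag{8}$$

Indeed, if $M=1$, then $\Gamma=\eta^3Ln\nu^2H(\pi)^2$. If $M>1$, then $M\le144\eta Ln$. Each $P_{b,t}$ and $G_b$ is then a difference of two partial sums of $\pi$ at uniformly distributed positions, so its second moment is at most $4\nu^2\,\mathbb EH^2$. For uniform $\pi$, (6) bounds these second moments by $w\nu^2\le\nu^2/(36\eta L)$ in both cases.

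Write $r=\mathbb E\|z_1\|^2$, $r'=\mathbb E\|z_{M+1}\|^2$ and $\mathcal E=\frac1M\sum_{j\le M}\mathbb E[F(z_j)-F^*]$. Each gradient step is nonexpansive, because $f_i$ is convex and $\eta\le2/L$.

Let $o_j$ be the result of running the blocks in positions $j,\dots,M$ from the origin. By exchangeability and Lemma C.1, $\mathbb E\|o_j\|^2\le14\,\mathbb E\Gamma$. Nonexpansiveness gives $\|z_{M+1}-o_j\|\le\|z_j\|$. Averaging over $j$ and using strong convexity, we get

$$r'\le4\mathcal E/\mu+28\,\mathbb E\Gamma.$$

Put $a=\eta\mu n/112$, and suppose that $a\le1$. Lemma C.1 gives $r'+8a\mathcal E/\mu\le r+14\,\mathbb E\Gamma$. Combining the two inequalities yields

$$(1+a)r'+\frac{4a}\mu\mathcal E\le r+42\,\mathbb E\Gamma.\tag{9}$$

### C.2 Choice of Orders and Step Sizes

We arrange that every epoch $k$ with $a_k\le\bar a$ satisfies

$$(1+a_k)r_{k+1}+\frac{2a_k}\mu\mathcal E_k\le r_k+\frac{Ca_k}\mu R_B\big(a_kK+a_k^2K^2\big).\tag{10}$$

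**Part (a).** Let $\bar a=\min\{1,n/(4032\kappa)\}$, which ensures $\eta_k\le1/(36L)$. If $\kappa h\le T$, draw $\pi$ once according to (1) for the vectors $g_i/\nu$. Otherwise, draw it uniformly. Then (8) and (9) give (10).

Each $\sigma_k$ is obtained from $\pi$ by an independent permutation of the positions. Hence $\mathbb P(\sigma_k=\sigma)\le2^B/n!$, and the method uses $B$ bits.

**Part (b).** Let $\bar a=1/(11200\kappa)$, so that $\eta_kLn\le1/100$ and $M=1$. At the initial point $z$ of each epoch, draw $\sigma_k$ according to (1) for the vectors $v_i=(\nabla f_i(z)-\nabla F(z))/\nu$. Again $\mathbb P(\sigma_k=\sigma)\le2^B/n!$. We have

$$g_i=\nu v_i-\big(\nabla\phi_i(z)-\nabla F(z)\big),\qquad\sum_i\|\nabla\phi_i(z)-\nabla F(z)\|^2\le2Ln\,(F(z)-F^*).$$

By Cauchy–Schwarz,

$$\mathbb E\Gamma\le C\eta^3Ln\nu^2h+4(\eta Ln)^2\eta n\,\mathcal E.$$

The last term multiplied by $42$ is at most $2a\mathcal E/\mu$, so (9) again gives (10).

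**The schedule.** We use a constant phase followed by a decreasing phase, in the manner of Stich (2019). The assumption on $K$ ensures $\bar aK\ge3$. With $K_0=\lfloor K/2\rfloor$, set

$$a_k=\bar a\quad(k\le K_0),\qquad a_k=\frac3{k-K_0-1+3/\bar a}\quad(k>K_0).$$

Let $\Pi_k=\prod_{j<k}(1+a_j)$ and $\alpha_k=a_k\Pi_k/(\Pi_{K+1}-1)$. Then $\sum_{k\le K}\alpha_k=1$ and $\Pi_{K+1}\ge2^{\bar aK/3}\ge2$.

For $k>K_0$, the product $\Pi_k$ is proportional to $u(u+1)(u+2)$, where $u=3/a_k\ge3$. Thus $a_k^3\Pi_k$ varies by a factor less than $3$ over $K_0<k\le K+1$. Also, $\sum_{k\le K_0}a_k^3\Pi_k\le\bar a^2\Pi_{K_0+1}$ and $a_{K+1}\le6/K$. It follows that

$$\sum_{k\le K}\alpha_ka_k^2\le6(K+1/\bar a)\,a_{K+1}^3\le C/K^2.\tag{11}$$

By Cauchy–Schwarz, $\sum_k\alpha_ka_k\le C/K$ as well. Multiplying (10) by $\Pi_k$ and summing gives

$$\sum_k\alpha_k\mathcal E_k\le\mu D^2\,2^{-\bar aK/3}+CR_B.$$

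Average $z_1,\dots,z_M$ within each epoch, and combine these averages with weights $\alpha_k$. By convexity, this output satisfies the theorem. ∎

### C.3 Proof of Lemma C.1

Inside a block, we use the shifted iterates of Mishchenko et al. (2020). Between blocks, we use the swap coupling of Nagaraj et al. (2019), Sherman et al. (2021) and Liu (2026). Put $\delta=\eta Lw\le1/36$.

**One block.** Number its components $1,\dots,|b|$. Let its iterates be $x_0=z,\dots,x_{|b|}=z^+$, and put

$$u_t=x_t+\eta P_{b,t},\qquad\Psi=\eta\sum_t\phi_t(x_{t-1}).$$

Then $u_t=u_{t-1}-\eta\nabla\phi_t(x_{t-1})$, so (7) gives $\|u_t-z\|^2\le2\delta\Psi$. Next, expand $\|u_t\|^2$ and use (7), $\eta L\le1/4$, and

$$2\eta^2|\langle\nabla\phi_t,P\rangle|\le\frac\eta{4L}\|\nabla\phi_t\|^2+4\eta^3L\|P\|^2.$$

This yields

$$\|u_t\|^2\le\|u_{t-1}\|^2-\eta\phi_t(x_{t-1})+4\eta^3L\|P_{b,t-1}\|^2.$$

We have $z^+=u_{|b|}-\eta G_b$ and $2\eta|\langle G_b,u_{|b|}-z\rangle|\le\eta^2\|G_b\|^2+2\delta\Psi$. Hence

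$$\|z^+\|^2\le\|z\|^2-2\eta\langle G_b,z\rangle-(1-2\delta)\Psi+4\gamma_b,\qquad\|z^+-z\|^2\le4\delta\Psi+2\gamma_b.\tag{12}$$

Also, $\|x_t-z\|^2\le4\delta\Psi+2\eta^2\|P_{b,t}\|^2$. The last inequality in (7) therefore gives

$$\eta\sum_{i\in b}\phi_i(z)\le(2+4\delta^2)\Psi+2\gamma_b\le3\Psi+2\gamma_b.\tag{13}$$

**Random block order.** Let $b_j$ be the block in position $j$, let $\Psi_j$ be its value of $\Psi$, and put $U=\sum_{j\le M'}\mathbb E\Psi_j$.

For each $j$, swap position $j$ with an independent uniform position $i\in\{1,\dots,M\}$. Let $z_j'$ be the $j$-th boundary iterate of the modified run. The modified order is uniform and independent of $i$, and $b_j$ occupies its position $i$. So $z_j'$ has the law of $z_j$ and is independent of $b_j$.

If $i\ge j$, then $z_j'=z_j$. If $i<j$, the runs differ before position $j$ only at position $i$. By nonexpansiveness, $\|z_j-z_j'\|$ is then at most the sum of their displacements at that position, and these two displacements have the same law. Using (12), we obtain

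$$\Delta:=\sum_{j\le M'}\mathbb E\|z_j-z_j'\|^2\le4\sum_{i\le M'}\mathbb E\|z_{i+1}-z_i\|^2\le16\delta U+8\Gamma.$$

Since $\mathbb E\langle G_{b_j},z_j'\rangle=0$, the expected inner-product terms in (12) sum to at most $\Gamma+\Delta$. Thus

$$\mathbb E\|z_{M'+1}\|^2\le\|z_1\|^2-(1-18\delta)U+13\Gamma\le\|z_1\|^2-U/2+13\Gamma.$$

Finally, independence, (7) and (13) give

$$\frac{\eta n}M\sum_{j\le M'}\mathbb E[F(z_j)-F^*]=\eta\sum_{j\le M'}\mathbb E\sum_{i\in b_j}\phi_i(z_j')\le6U+4\Gamma+\delta\Delta\le7U+5\Gamma.$$

Divide this inequality by $14$ and add it to the preceding one. ∎

## D Proof of Corollary 3.3

Let $\epsilon=\min\{\nu D/\sqrt T,\ (L\nu^2D^4h/T^2)^{1/3}\}$.

**Upper bound.** Use a constant step $\eta\le1/(36L)$ and sum Lemma C.1 over the epochs. Take the base order either from (1) or uniformly, whichever gives the better bound in (8). The average of the block starting points has error at most

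$$C\Big(\frac{D^2}{\eta T}+\nu^2\min\{\eta^2Lh,\eta\}\Big).$$

Optimizing $\eta$ gives $C(LD^2/T+\epsilon)$. Returning the initial point gives $LD^2/2$.

**Lower bound.** Take $f_i(x)=\frac L{8T}\|x\|^2$ for all $i$, and start at distance $D$. Every iterate is the initial point multiplied by a factor of at least $(1-\frac1{2T})^T\ge\frac12$. The error is thus at least $LD^2/(32T)$.

This suffices if $T<400$ or $\epsilon<LD^2/T$. Otherwise, decrease $\nu$ if necessary so that $\epsilon$ becomes $\min\{\epsilon,LD^2/400\}$, and set $\mu=\epsilon/D^2$. Then $400\le\kappa\le T$ and $R_B=\epsilon=\mu D^2$. Theorem 3.1 gives error at least $c\epsilon$. ∎

## E Proofs of Theorems 4.1 and 4.2

### E.1 Proof of Theorem 4.1

By Proposition 2.3 and Markov's inequality, Algorithm 1 achieves $H^2\le3400\,nd/s$ with probability at least $1/2$. Its density bound shows that a uniform permutation does so with probability at least $16^{-s}$. Rounding down to a power of two, we obtain for uniform $\sigma$

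$$\mathbb P\big(H(\sigma)^2\le6800\,nd/b\big)\ge16^{-b}\qquad\text{for all real }1\le b\le n.\tag{14}$$

Taking $b=6800\,nd/t$ proves the lower bound.

For the upper bound, let $\ell=\lceil288^2t\rceil\le n/3$ and use the vectors $g_i/3$ from Appendix A. Average Lemma A.1(iii) over uniform $\sigma$, with $\mathcal I$ the set of all $\ell$-blocks. Some fixed $\xi$ then satisfies

$$\mathbb E_\sigma\exp\Big(\frac m8\sum_J(1-4Z_J)\Big)\le1.$$

Each $W_a$ is a difference of two partial sums of the $g_i$, so $\sum_JZ_J\le6nH\ell^{-3/2}$. There are at least $n/(6\ell)$ blocks. Thus $H^2\le t$ implies $\sum_J(1-4Z_J)\ge n/(12\ell)$. By Markov's inequality, this has probability at most $e^{-nd/(384\ell)}$. ∎

### E.2 Proof of Theorem 4.2

**Lower bound.** The law of the selected sequence of permutations is at most $N$ times the law for a single run. For SS, each selected permutation therefore has divergence at most $\ln N$ from uniform. For RR, the reference law is a product, so the $K$ marginal divergences sum to at most $\ln N$. In both cases the selected run uses $B$ bits, and Theorem 3.1 applies.

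**Upper bound.** Use the step sizes and weights of Theorem 3.2(b). Since $M=1$, inequality (9) holds for every realization of the permutations, with $\Gamma=\eta_k^3Ln\nu^2H(\sigma_k)^2$ and $H$ computed for the vectors $\nabla f_i(x^*)/\nu$. Summing as in Section C.2 and using the assumption on $K$, we get

$$F(\hat x)-F^*\le R_B+\frac{CL\nu^2}{\mu^2T^2}\sum_k\alpha_ka_k^2K^2H(\sigma_k)^2.\tag{15}$$

By (6) and (11), one run has expected error at most $CR_0$. Put $B'=\min\{B,n\}$. If $B'\le\max\{8,d\}$, then $R_0\le CR_B$ and we are done.

Otherwise, put $b=B'/8$, and call a run *good* if all its permutations satisfy $H^2\le6800\,nd/b$. By (11) and (15), a good run has error at most $CR_B$.

By (14), a run is good with probability at least $16^{-b}$ for SS and $16^{-bK}$ for RR. Each is at least $N^{-1/2}$ in its respective case. Since $N\ge2^{B'}$, the probability that none of runs $2,\dots,N$ is good is at most

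$$e^{-(N-1)/\sqrt N}\le1/B'.$$

On that event, compare the selected output with run $1$, which is independent of the event. The expected error is at most $CR_B+CR_0/B'\le CR_B$. ∎
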